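\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}

\title{A Short Convergence Proof for\\ Probabilistic Iterative Hard Thresholding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Probabilistic Iterative Hard Thresholding, due to Bergamaschi, Cristofari,
Kungurtsev and Rinaldi, minimizes a smooth function over sparse vectors using
estimates that are accurate only with a fixed probability. Their main theorem
asserts that, almost surely, the gradient on the selected support tends to zero
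and all limit points are $L$-stationary. As printed, the theorem is false. We
prove both of its conclusions, for the unchanged algorithm, under two provisos:
the problem has a finite optimal value, and the function tolerance obeys a bound
that the original proof already needs. Neither proviso can be dropped. The proof
is short and rests on one potential inequality and the martingale strong law.
It also yields a sharp stationarity bound when the gradient estimate is only
required to be accurate at the current iterate.
\end{abstract}

\noindent\textbf{Keywords:} cardinality constraint, stochastic optimization,
probabilistic models

\section{Introduction}

We study the problem
\begin{equation}\label{eq:prob}
\min_{x\in\R^n}\ f(x):=\mathbb{E}[F(x,\xi)]
\qquad\text{s.t.}\qquad x\in C_K:=\{x\in\R^n:\|x\|_0\le K\},
\end{equation}
where $1\le K\le n$, $\|x\|_0$ is the number of nonzero entries of $x$, and
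$\nabla f$ is $L$-Lipschitz on $\R^n$. Such problems arise when a sparse model
is fitted to data and the loss can only be sampled.

With exact gradients, a standard method for~\eqref{eq:prob} is Iterative Hard
Thresholding~\cite{BD}, whose limit points were studied by Beck and
Eldar~\cite{BE}. For unconstrained problems, trust-region methods with models
that are accurate with a fixed probability were analyzed in~\cite{BSV}, and
noisy function values were added in~\cite{CMS}. Bergamaschi, Cristofari,
Kungurtsev and Rinaldi~\cite{BCKR} combine the two approaches. Their main result,
\cite[Theorem~4]{BCKR},\footnote{All references to~\cite{BCKR} are to the
revised arXiv version.} states that, if the estimates are accurate with
sufficiently large probability, then almost surely
\begin{equation}\label{eq:claim}
\|[\nabla f(x_k)]_{I_k}\|\to0,\quad\text{and every limit point of $\{x_k\}$ is
$\bar L$-stationary for some $\bar L>0$.}
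\end{equation}
Here $I_k$ is the support selected at iteration $k$.

This statement cannot be proved exactly as printed, since it fails for a linear
objective with exact evaluations. We prove~\eqref{eq:claim} under the hypotheses
of~\cite{BCKR} together with
\begin{equation}\label{eq:provisos}
\inf_{C_K}f>-\infty\qquad\text{and}\qquad 2\varepsilon_f<\eta_1\eta_2,
\end{equation}
where $\varepsilon_f$ is the function tolerance and $\eta_1,\eta_2$ are the
acceptance parameters. The first condition is an addition, as~\cite{BCKR} bounds
$f$ only along the iterates. The second is a hypothesis of
\cite[Lemma~5]{BCKR}, on which the original proof depends, but it is missing
from the theorem. We show by examples that~\eqref{eq:claim} can fail if either
is omitted. In return, we do not need the conditions
$\eta_2\ge3\kappa_f\alpha$ and $\varepsilon_f\le\kappa_f$ imposed
in~\cite{BCKR}, and we obtain the stronger conclusion $\nabla f(x_k)\to0$.

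The argument in~\cite{BCKR} uses four lemmas and an eight-case drift
computation to obtain square summability of the radii $\delta_k$. It then
imports three further arguments from~\cite{CMS}: a $\liminf$ theorem, a second
summability lemma, and an analysis of the excursions of the gradient norm
between two levels. This three-stage route goes back, in the probabilistic
setting, to~\cite{BSV}, and it is still followed in recent work~\cite{DSC}. The
pathwise alternative of~\cite{SCD} relies on summable probabilities of
estimation failure, which are not available here. We instead show that the
single quantity
\begin{equation}\label{eq:w}
w_k:=\delta_k\bigl(\delta_k+\|\nabla f(x_k)\|\bigr)
\end{equation}
is summable, using the potential $f(x_k)+\nu w_k$. The increments of
$\|\nabla f(x_k)\|^2$ are $O(w_k)$, so the gradient norm converges. If its limit
is positive, the iterates converge as well, and it only remains to inspect the
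acceptance test at one point. No result of~\cite{BCKR} or~\cite{CMS} is used.

Several ingredients are borrowed. Paquette and Scheinberg~\cite{PS} put a
stepsize-weighted gradient term into the potential of a stochastic line search.
Summing the increments of the squared gradient norm is a known device for
stochastic gradient descent (see \cite[Corollary~4.12]{BCN}). The comparison of
$\log\delta_k$ with a random walk comes from~\cite{BSV}, and a martingale strong
law is applied to direct search in, e.g.,~\cite{HZ}. The step specific to hard
thresholding is Lemma~\ref{lem:decrease}. It shows that the decrease on an
accurate accepted step controls the \emph{full} gradient, although the
acceptance test involves only $K$ of its entries.

Section~\ref{sec:background} fixes notation, and Section~\ref{sec:algorithm}
recalls the method. Section~\ref{sec:convergence} contains the convergence
proof. Section~\ref{sec:examples} gives the counterexamples and determines what
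remains true under weaker hypotheses, and Section~\ref{sec:conclusions}
concludes.

\section{Background}\label{sec:background}

\paragraph{Definitions and Preliminaries}
Norms are Euclidean, $e_j$ is the $j$th coordinate vector, and $[x]_I$ is the
subvector of $x$ indexed by $I$. The set $P_{C_K}(v)$ of points of $C_K$ nearest
to $v$ consists of the vectors obtained by keeping $K$ entries of $v$ of largest
magnitude and setting the others to zero. Lipschitz continuity of $\nabla f$
gives
\begin{equation}\label{eq:smooth}
|f(y)-f(x)-\nabla f(x)^T(y-x)|\le\tfrac L2\|y-x\|^2
\qquad\text{for all }x,y\in\R^n.
\end{equation}
We use two textbook facts \cite[Chapter~12]{W}. A martingale bounded in $L^2$
converges almost surely. If $0<U_k\uparrow\infty$ and $\sum_k a_k/U_k$
converges, then $U_N^{-1}\sum_{k\le N}a_k\to0$ (Kronecker's lemma).

\paragraph{Optimality Conditions}
The following notion is due to~\cite{BE}.

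\begin{definition}
For $\bar L>0$, a point $x^*\in C_K$ is \emph{$\bar L$-stationary} if
$x^*\in P_{C_K}\bigl(x^*-\nabla f(x^*)/\bar L\bigr)$.
\end{definition}

A feasible point with zero gradient is $\bar L$-stationary for every $\bar L$.
At any $\bar L$-stationary point, the gradient vanishes on the support.

\section{The Probabilistic Iterative Hard Thresholding Algorithm}
\label{sec:algorithm}

\paragraph{The Thresholded Step}
Given $x_k\in C_K$, a radius $\delta_k>0$ and a gradient estimate $g_k$, put
\[
t_k:=\min\{\alpha,\ \delta_k/\|g_k\|\},\qquad v_k:=x_k-t_kg_k,
\]
with $t_k=\alpha$ if $g_k=0$. Let $I_k$ index $K$ entries of $v_k$ of largest
magnitude. The trial point $\hat x_k$ equals $v_k$ on $I_k$ and zero elsewhere.
We write
\[
s_k:=\hat x_k-x_k,\qquad d_k:=f(x_k)-f(\hat x_k).
\]
Since $\hat x_k\in P_{C_K}(v_k)$ and $x_k\in C_K$, we have
$\|s_k+t_kg_k\|\le\|t_kg_k\|\le\delta_k$. Therefore
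\begin{equation}\label{eq:step}
[s_k]_{I_k}=-t_k[g_k]_{I_k},\qquad \|s_k\|\le2\delta_k,\qquad
\|s_k\|^2\le-2t_k\,g_k^Ts_k .
\end{equation}

\paragraph{Accuracy Estimates}
The first two notions below are Definitions~3 and~4 of~\cite{BCKR}.

\begin{definition}
The estimates $f_k^0,f_k^s$ are \emph{$\varepsilon_f$-accurate} if they are
within $\varepsilon_f\delta_k^2$ of $f(x_k)$ and $f(\hat x_k)$, respectively.
The estimate $g_k$ is \emph{$\kappa$-$\delta_k$ accurate} if
\begin{equation}\label{eq:acc}
\|\nabla f(y)-g_k\|\le\kappa_g\delta_k
\quad\text{and}\quad
|f(y)-f(x_k)-g_k^T(y-x_k)|\le\kappa_f\|y-x_k\|\delta_k^2
\end{equation}
for every $y\in\R^n$ with $\|[y-x_k]_{I_k}\|\le\delta_k$. We call $g_k$
\emph{pointwise accurate} if $\|\nabla f(x_k)-g_k\|\le\kappa_g\delta_k$.
\end{definition}

Pointwise accuracy is the case $y=x_k$ of~\eqref{eq:acc}. It is all we need
until the last step of the proof.

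\paragraph{Algorithm Description}
Algorithm~\ref{alg} is the method of~\cite{BCKR}. We follow the text of that
paper in sorting by magnitude and in taking $\gamma>1$. (Its displayed sorting
rule omits the absolute values, and its pseudocode has $\gamma\in(0,1)$, whereas
its analysis and experiments use $\gamma>1$.) The range $\eta_1\in(0,1)$ is
implicit there. How the estimates are sampled plays no role below.

\begin{algorithm}[ht]
\caption{Probabilistic Iterative Hard Thresholding~\cite{BCKR}}\label{alg}
\begin{algorithmic}[1]
\STATE Choose $x_0\in C_K$, $0<\delta_0\le\delta_{\max}$, $\alpha>0$,
$\gamma>1$, $\eta_1\in(0,1)$, $\eta_2>0$
\FOR{$k=0,1,2,\ldots$}
\STATE Obtain $g_k$, form $I_k$ and $\hat x_k$, and obtain $f_k^0$ and $f_k^s$
\IF{$f_k^0-f_k^s\ge\eta_1\delta_k\|[g_k]_{I_k}\|$ and
$\|[g_k]_{I_k}\|\ge\eta_2\delta_k$}
\STATE $x_{k+1}=\hat x_k$, $\delta_{k+1}=\min\{\gamma\delta_k,\delta_{\max}\}$
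\quad(\emph{successful} iteration)
\ELSE
\STATE $x_{k+1}=x_k$, $\delta_{k+1}=\delta_k/\gamma$
\quad(\emph{unsuccessful} iteration)
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Convergence Theory}\label{sec:convergence}

Let $\F_k$ be the $\sigma$-algebra of the history before iteration $k$, so that
$x_k$, $\delta_k$ and $w_k$ are $\F_k$-measurable.

\begin{assumption}\label{as:acc}
There are events $A_k,B_k\in\F_{k+1}$ with $\mathbb{P}(A_k\mid\F_k)\ge\theta$
and $\mathbb{P}(B_k\mid\F_k)\ge\beta$ such that $g_k$ is pointwise accurate on
$A_k$ and $f_k^0,f_k^s$ are $\varepsilon_f$-accurate on $B_k$.
\end{assumption}

\begin{assumption}\label{as:bdd}
Almost surely, $\inf_kf(x_k)>-\infty$ and $\sup_k\|\nabla f(x_k)\|<\infty$.
\end{assumption}

These are implied by Assumptions~1 and~2 of~\cite{BCKR}. There, $g_k$ is
$\kappa$-$\delta_k$ accurate on $A_k$, and $f$ is bounded on the iterates and
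Lipschitz on a neighborhood of them.

Call iteration $k$ \emph{good} if $A_k\cap B_k$ occurs. Let $b_k=0$ if it is
good and $b_k=1$ otherwise. Then
\[
\mathbb{E}[b_k\mid\F_k]\le q:=2-\theta-\beta .
\]
We write $X\lesssim Y$ if $X\le CY$ for a constant $C>0$ depending only on
$n,L,\kappa_g,\varepsilon_f,\alpha,\gamma,\eta_1,\eta_2$. On every iteration
$\|x_{k+1}-x_k\|\le2\delta_k$, so the gradient changes by at most $2L\delta_k$.
With~\eqref{eq:w} and~\eqref{eq:smooth}, this gives
\begin{equation}\label{eq:always}
f(x_{k+1})-f(x_k)\lesssim w_k,\qquad w_{k+1}\lesssim w_k,\qquad
\bigl|\|\nabla f(x_{k+1})\|^2-\|\nabla f(x_k)\|^2\bigr|\lesssim w_k .
\end{equation}
On a good iteration, \eqref{eq:smooth} and~\eqref{eq:step} also give
\begin{equation}\label{eq:taylor}
|d_k+g_k^Ts_k|\le(\kappa_g+L)\delta_k\|s_k\|\lesssim\delta_k^2 .
\end{equation}

\begin{lemma}\label{lem:decrease}
Let $2\varepsilon_f<\eta_1\eta_2$. If iteration $k$ is good and successful, then
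$w_k\lesssim d_k$.
\end{lemma}

\begin{proof}
We drop the index $k$. The two acceptance conditions give
$d\ge\eta_1\delta\|[g]_I\|-2\varepsilon_f\delta^2
\ge(\eta_1-2\varepsilon_f/\eta_2)\,\delta\|[g]_I\|$, and hence
\begin{equation}\label{eq:first}
\delta^2\lesssim\delta\|[g]_I\|\lesssim d .
\end{equation}
As $w\le\delta\|g\|+(1+\kappa_g)\delta^2$, it remains to show that
$\delta\|g\|\lesssim d$. If $t=\alpha$, then $\|g\|\le\delta/\alpha$ and we are
done. So assume that $t\|g\|=\delta$. We claim that $\delta\lesssim\|s\|$.

If $[x]_j\neq0$ for all $j\in I$, then $x$ and $s$ vanish outside $I$.
By~\eqref{eq:taylor} and~\eqref{eq:first},
\[
\delta\|[g]_I\|\lesssim d\lesssim(\|[g]_I\|+\delta)\|s\|
\lesssim\|[g]_I\|\,\|s\|,
\]
and we divide by $\|[g]_I\|>0$. If instead $[x]_j=0$ for some $j\in I$, then
$|[v]_i|\le|[v]_j|=|[s]_j|$ for all $i\notin I$, so
\[
\delta=\|v-x\|\le\|v-\hat x\|+\|s\|\le(\sqrt n+1)\|s\|.
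\]
This proves the claim. By~\eqref{eq:step}, \eqref{eq:taylor}
and~\eqref{eq:first},
\[
\delta\|g\|=\delta^2/t\lesssim\|s\|^2/t\le-2g^Ts\lesssim d+\delta^2\lesssim d .
\qedhere
\]
\end{proof}

Probability enters only through the following standard form of the strong law.

\begin{lemma}\label{lem:slln}
Let Assumption~\ref{as:acc} hold, and let $u_k\ge0$ be $\F_k$-measurable. Almost
surely, if $\sup_ku_k<\infty$ and $\sum_ku_k=\infty$, then
\[
\limsup_{N\to\infty}\frac{\sum_{k\le N}u_kb_k}{\sum_{k\le N}u_k}\le q .
\]
\end{lemma}

\begin{proof}
By considering $\min\{u_k,M\}$ for $M=1,2,\ldots$, we may assume that
$u_k\le M$. Put $U_k=1+u_0+\dots+u_k$ and $U_{-1}=1$. The variables
$u_k(b_k-\mathbb{E}[b_k\mid\F_k])/U_k$ are martingale differences, and their
squares sum to at most
$\sum_kMu_k/U_k^2\le M\sum_k(1/U_{k-1}-1/U_k)\le M$. Their series thus converges
almost surely, and Kronecker's lemma gives the result.
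\end{proof}

The next theorem includes the conclusion $\sum_k\delta_k^2<\infty$ of
\cite[Theorem~3]{BCKR}.

\begin{theorem}\label{thm:sum}
Let Assumptions~\ref{as:acc} and~\ref{as:bdd} hold, and let
$2\varepsilon_f<\eta_1\eta_2$. There is $q_0\in(0,\frac12]$, depending only on
$n,L,\kappa_g,\varepsilon_f,\alpha,\gamma,\eta_1,\eta_2$, such that
$\sum_kw_k<\infty$ almost surely whenever $2-\theta-\beta<q_0$.
\end{theorem}

\begin{proof}
Let $C$ be a constant valid in~\eqref{eq:always}, and let $c>0$ be such that
$d_k\ge cw_k$ in Lemma~\ref{lem:decrease}. Set
\[
\nu:=c/C,\qquad\sigma:=\nu(1-1/\gamma),\qquad\Phi_k:=f(x_k)+\nu w_k .
\]
On an unsuccessful iteration, $f$ is unchanged and $w_{k+1}\le w_k/\gamma$. On a
successful one, $\nu w_{k+1}\le cw_k$, while $f(x_{k+1})-f(x_k)$ is at most
$-cw_k$ if $b_k=0$ and at most $Cw_k$ if $b_k=1$. So on every iteration
\[
\Phi_{k+1}-\Phi_k\le-\sigma w_k+(C+c)\,w_kb_k .
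\]
Take $q_0:=\min\{\frac12,\sigma/(C+c)\}$. The sequence $\{w_k\}$ is bounded by
Assumption~\ref{as:bdd}. If $\sum_kw_k=\infty$, then summing the last inequality
and applying Lemma~\ref{lem:slln} with $u_k=w_k$ gives $\Phi_k\to-\infty$. This
contradicts $\Phi_k\ge\inf_jf(x_j)>-\infty$.
\end{proof}

\begin{proposition}\label{prop:alt}
In the setting of Theorem~\ref{thm:sum}, let $2-\theta-\beta<q_0$. Almost surely
one of the following holds.
\begin{enumerate}
\item[(a)] $\nabla f(x_k)\to0$.
\item[(b)] $\delta_k\to0$ and $x_k\to x^*$ with $G:=\nabla f(x^*)\ne0$, and
there is an infinite set $S$ of good iterations sharing the same set $I_k=I$.
Along $S$ we have $g_k\to G$ and $t_k/\delta_k\to1/\|G\|$, and
\begin{equation}\label{eq:reject}
\limsup_{k\in S}\frac{-g_k^Ts_k}{\delta_k}\le\eta_1\|[G]_I\|
\qquad\text{if }[G]_I\neq0 .
\end{equation}
\end{enumerate}
\end{proposition}

\begin{proof}
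By~\eqref{eq:always} and Theorem~\ref{thm:sum}, $\|\nabla f(x_k)\|$ converges.
Suppose that the limit is positive. Then $\sum_kw_k<\infty$ gives
$\sum_k\delta_k<\infty$, so $\{x_k\}$ converges.

By Lemma~\ref{lem:slln} with $u_k=1$, the good iterations have lower density at
least $1-q>\frac12$. For large $k$ the cap $\delta_{\max}$ is inactive, so
$\log_\gamma\delta_k$ moves by $+1$ on successful iterations and by $-1$ on the
others. Since $\delta_k\to0$, infinitely many good iterations must be
unsuccessful. Let $S$ be an infinite set of these on which $I_k$ is constant.

The limits of $g_k$ and $t_k/\delta_k$ along $S$ follow from pointwise accuracy.
If $[G]_I\neq0$, the second acceptance condition holds for large $k\in S$, so
the first one fails. Then
$d_k<\eta_1\delta_k\|[g_k]_I\|+2\varepsilon_f\delta_k^2$,
and~\eqref{eq:taylor} gives~\eqref{eq:reject}.
\end{proof}

We can now prove \cite[Theorem~4]{BCKR} under the provisos~\eqref{eq:provisos}.

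\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:acc} and~\ref{as:bdd} and
conditions~\eqref{eq:provisos} hold, and let $g_k$ be $\kappa$-$\delta_k$
accurate on $A_k$. If $2-\theta-\beta<q_0$, then almost surely
$\nabla f(x_k)\to0$. In particular, $\|[\nabla f(x_k)]_{I_k}\|\to0$, and every
limit point of $\{x_k\}$ is $\bar L$-stationary for every $\bar L>0$.
\end{theorem}

\begin{proof}
Suppose that alternative~(b) of Proposition~\ref{prop:alt} holds. Let
$j\notin I$ and $r\in\R$. For $k\in S$ we may take $y=x_k+re_j$
in~\eqref{eq:acc}, and in the limit we get $\nabla f(x^*+re_j)=G$. Thus
$f(x^*+re_j)=f(x^*)+r[G]_j$ for all $r$, and~\eqref{eq:smooth} gives
\[
f(re_j)\le f(x^*)+r[G]_j-G^Tx^*+\tfrac L2\|x^*\|^2 .
\]
Since $re_j\in C_K$ and $\inf_{C_K}f>-\infty$, it follows that $[G]_j=0$. Hence
$G$ vanishes outside $I$, and by~\eqref{eq:step}, along $S$,
\[
\frac{-g_k^Ts_k}{\delta_k}\ge
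\frac{t_k}{\delta_k}\|[g_k]_I\|^2-2\|[g_k]_{I^c}\|
\longrightarrow\|G\|=\|[G]_I\|>0 .
\]
This contradicts~\eqref{eq:reject}, because $\eta_1<1$. So~(a) holds. As $C_K$
is closed, every limit point is feasible and has zero gradient.
\end{proof}

\begin{remark}\label{rem:strong}
The strength of this conclusion reflects the strength of
\cite[Definition~4]{BCKR}, which leaves the entries of $y$ outside $I_k$
unrestricted. If $\nabla f$ has no zero on $C_K$, Theorem~\ref{thm:main} shows
that its hypotheses are incompatible with bounded iterates. One might therefore
require~\eqref{eq:acc} only on the ball $\|y-x_k\|\le\delta_k$, as is done inside
the proof of \cite[Theorem~3]{BCKR}. Under that reading~\eqref{eq:claim} is false
even with~\eqref{eq:provisos} (Example~\ref{ex:ball}), and
Theorem~\ref{thm:sharp} takes its place.
\end{remark}

\section{Counterexamples and a Sharp Bound}\label{sec:examples}

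\subsection{The Hypotheses Cannot Be Dropped}

In all three examples $n=2$, $K=1$ and $\delta_0=\delta_{\max}=1$. The runs are
deterministic, and every iteration is good.

\begin{example}[The printed theorem fails]\label{ex:linear}
Fix any $\alpha,\gamma,\eta_1,\eta_2$ and any $a\in(0,\eta_1)$. Let
\[
p=\bigl(a,\sqrt{1-a^2}\bigr)^T,\qquad f(x)=p^Tx,\qquad x_0=(3/a,0)^T,
\]
and use exact values and gradients. These are accurate for all positive
$\kappa_f,\kappa_g,\varepsilon_f$, so the parameter conditions of
\cite[Theorem~4]{BCKR} can be met together with $2\varepsilon_f<\eta_1\eta_2$.
If $x_k=x_0$, then $t_k\le\delta_k\le1$ gives $I_k=\{1\}$, and
\[
f_k^0-f_k^s=t_ka^2<\eta_1\delta_ka=\eta_1\delta_k\|[g_k]_{I_k}\| .
\]
Hence every iteration is unsuccessful and $x_k=x_0$ for all $k$. In particular,
\cite[Assumption~2]{BCKR} holds. But $[\nabla f(x_0)]_1=a\ne0$, so both parts
of~\eqref{eq:claim} fail. The example also contradicts \cite[Lemma~4]{BCKR},
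whose proof bounds the acceptance ratio from above where a lower bound is
needed.
\end{example}

\begin{example}[Accuracy on a ball is not enough]\label{ex:ball}
In Example~\ref{ex:linear}, replace $f$ by
\[
f(x)=p^Tx+\tfrac12\min\{p^Tx,0\}^2 .
\]
This function is convex, is bounded below, and has a $1$-Lipschitz gradient. It
equals $p^Tx$ on the unit ball around $x_0$, which contains all trial points. So
the run is unchanged, and~\eqref{eq:acc} holds with zero error whenever
$\|y-x_k\|\le\delta_k$. Both parts of~\eqref{eq:claim} still fail.
\end{example}

\begin{example}[The bound on $\varepsilon_f$ is needed]\label{ex:eps}
Let $f(x)=\cos([x]_1)$, $x_0=(\frac1{12},0)^T$, $\alpha=\frac16$, $\eta_2=1$,
$\kappa_f=\kappa_g=2$ and $\varepsilon_f=\eta_1\eta_2/2$. The conditions
$\eta_2\ge3\kappa_f\alpha$ and $\varepsilon_f\le\min\{\kappa_f,\eta_1\eta_2\}$
of~\cite{BCKR} hold. Take the biased estimates
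\[
g_k=(-1)^ke_1,\qquad f_k^0=f(x_k)+\varepsilon_f,\qquad
f_k^s=f(\hat x_k)-\varepsilon_f .
\]
When $\delta_k=1$, they are $\kappa$-$\delta_k$ accurate and
$\varepsilon_f$-accurate. By induction, $\delta_k=1$, $x_k=(-1)^kx_0$,
$\hat x_k=-x_k$ and $f_k^0-f_k^s=\eta_1$, so every iteration is successful. Since
$|[\nabla f(x_k)]_1|=\sin\frac1{12}$, both parts of~\eqref{eq:claim} fail.
\end{example}

\subsection{Stationarity under Pointwise Accuracy}

The stalling in Examples~\ref{ex:linear} and~\ref{ex:ball} occurs because the
step is clipped using $\|g_k\|$ but tested using $\|[g_k]_{I_k}\|$. The next
result shows that these examples are extremal. It needs neither~\eqref{eq:acc}
nor a finite optimal value.

\begin{theorem}\label{thm:sharp}
In the setting of Theorem~\ref{thm:sum}, let $2-\theta-\beta<q_0$. Almost surely,
every limit point $x^*$ of $\{x_k\}$, with support $T$, satisfies
\[
\|[\nabla f(x^*)]_T\|\le\eta_1\|\nabla f(x^*)\| .
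\]
The factor $\eta_1$ cannot be replaced by a smaller one.
\end{theorem}

\begin{proof}
Only alternative~(b) of Proposition~\ref{prop:alt} needs attention. There $x_k$
and $v_k$ both tend to $x^*$. Hence $T\subseteq I$, and $T$ is contained in the
support of $x_k$ for large $k\in S$. For such $k$, the point equal to $v_k$ on
$T$ and to $x_k$ elsewhere lies in $C_K$, so it is no closer to $v_k$ than
$\hat x_k$ is:
\[
\|s_k+t_kg_k\|^2\le t_k^2\|g_k\|^2-t_k^2\|[g_k]_T\|^2 .
\]
Expanding the square and using $\|s_k\|\ge t_k\|[g_k]_I\|$, we get
\[
-g_k^Ts_k\ge\tfrac12t_k\bigl(\|[g_k]_I\|^2+\|[g_k]_T\|^2\bigr)
\ge t_k\|[g_k]_I\|\,\|[g_k]_T\| .
\]
If $[G]_I=0$, then $[G]_T=0$. Otherwise~\eqref{eq:reject} yields
$\|[G]_I\|\,\|[G]_T\|/\|G\|\le\eta_1\|[G]_I\|$, which is the stated bound.
Sharpness follows from Example~\ref{ex:ball}, where the ratio
$\|[G]_T\|/\|G\|=a$ can be any number in $(0,\eta_1)$.
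\end{proof}

\section{Conclusions}\label{sec:conclusions}

The convergence theory of Probabilistic Iterative Hard Thresholding follows from
the summability of $\delta_k(\delta_k+\|\nabla f(x_k)\|)$. This gives a short
proof of the main theorem of~\cite{BCKR}, once the two conditions
in~\eqref{eq:provisos} are added to its statement. When gradients are accurate
only at the current iterate, limit points are stationary on their support up to
the relative error $\eta_1$, and this bound is sharp. Exact stationarity in that
regime would require a change to the algorithm, which we have not pursued.

\end{document}
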